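# Stable jamming of a load at rational multiples of the resonance speed in a rotor on weakly damped isotropic supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system under study is a balanced rotor on isotropic elastic-viscous supports that carries one free load (a ball, a roller or a pendulum). In its known jam modes the load turns uniformly and the rotor center describes a circle. For a light load and weakly damped supports, the load speed is then close either to the resonance speed, taken as 1, or to the rotor speed $n$. We ask whether the load can get stuck between the two.

It can. Fix any $n>1$ outside a countable set, and any finite set of rational numbers in $(1,n)$. For an open set of small masses and resistance coefficients, the system has simultaneously, for each of these numbers, a stable mode whose mean speed is as close to that number as desired. In these modes the rotor center moves close to an ellipse, although the supports are isotropic. For the speeds $3,5,7,\dots$ no value of $n$ above the given speed is excluded, and the asymptotic threshold of existence is found in closed form.

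For the same parameters, no motion has a mean speed below that of the resonance jam mode. For $n>2$, a stable elliptical mode can come arbitrarily close to the upper bound on vibration power that holds for all motions. It then exceeds the resonance jam mode by a factor close to $n^2/(4(n-1))$.

**Keywords:** auto-balancer, Sommerfeld effect, vibration exciter, backward whirl, multistability.

## 1. Introduction

A free load in a spinning rotor may fail to reach the rotor speed and keep turning at about the natural frequency of the supports. This form of the Sommerfeld effect is harmful in an auto-balancer and useful in a vibration exciter.

The simplest exciter of this kind was analyzed in [1]. All motions with a constant load speed were found there. Numerical integration showed no other steady regimes, and the resulting bifurcation diagram was proposed as complete.

Isotropy makes this plausible. A uniformly turning load produces a circular whirl, and a circular whirl exerts a constant torque on the load, so no harmonic is available to cause another resonance. However, the supports also have a backward whirl. The present paper shows that the load can sustain both whirls at once and lock to their combination.

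## 2. Literature review and problem statement

Jamming of balls near a critical speed was studied by approximate methods in [2, 3]. The uniformly rotating modes were found exactly for several loads in [4] and for one load in [1]. Limit cycles and chaos were found numerically for an unbalanced rotor with two balls in [5].

Rotation of a pendulum whose pivot follows a *prescribed* path is a classical subject [6], and elliptical paths are treated in [7, 8]. It is also known that a periodically forced system can acquire many attractors as its damping decreases [9]. In the system of [1] there is no periodic forcing. The drive only applies a viscous torque, and the load must itself create the vibration to which it locks.

The closest mechanism known to us is the internal resonance between forward and backward whirl in rotors with intermittent stator contact [10, 11]. There the speed of the unbalance is prescribed, and the nonlinearity comes from contact. Here the supports are linear and the speed of the unbalance is the unknown.

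We know of no work that poses the following question. **At what mean speeds can a load be stably stuck on isotropic supports, if it is not required to turn uniformly?**

## 3. The aim and objectives of the study

The aim is to answer this question for a light load and small resistance forces. The objectives are:

- to bound the mean speed and the vibration power of an arbitrary motion;
- to construct stable modes at rational multiples of the resonance speed;
- to find their threshold of existence for the odd multiples.

## 4. Methods for studying non-uniform jam modes

The bounds follow from the balances of energy and angular momentum, combined with multipliers as is usual in estimates of time averages [12]. The modes are constructed by Lyapunov–Schmidt reduction and Poincaré's small parameter method.

The main difficulty is to show that the resonance torque, which may be of arbitrarily high order in the amplitude, does not vanish identically. For a general rational speed we use continuation to large amplitudes. The continuation principle is that of [13, 14], and we prove the case needed. For odd speeds we calculate the leading term of the torque.

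## 5. Jam modes with an elliptical whirl

### 5. 1. Model of the system

We write the dimensionless equations of [1] in fixed axes. Let $z\in\mathbb C$ be the displacement of the rotor center and $\varphi$ the angle of the load. Put $w=e^{i\varphi}$ and $p=\dot\varphi$. Then

$$\ddot z+b\dot z+z+\varepsilon\ddot w=0,\qquad \ddot\varphi+\beta(\dot\varphi-n)+\operatorname{Im}(\ddot z\,\bar w)=0.\tag{1}$$

Here $b,\beta>0$ are the resistance coefficients of the supports and the load, $0<\varepsilon<1$ is the mass parameter, and $n>0$. Put

$$\chi=\varepsilon b/\beta,\qquad \gamma=\varepsilon\beta/b .$$

The *uniform modes* $\dot\varphi=\nu$ of [1] are given by

$$\nu+M(\nu)=n,\qquad M(\lambda)=\frac{\chi\lambda^5}{(1-\lambda^2)^2+b^2\lambda^2}.\tag{2}$$

The energy and angular momentum are

$$E=\tfrac12|\dot z|^2+\tfrac12|z|^2+\varepsilon\operatorname{Re}(\dot{\bar z}\dot w)+\tfrac12\varepsilon p^2,\qquad L=\operatorname{Im}\big(\bar z(\dot z+\varepsilon\dot w)\big)+\varepsilon\big(p+\operatorname{Im}(\dot z\bar w)\big).$$

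By (1),

$$\dot L=\varepsilon\beta(n-p)-b\operatorname{Im}(\bar z\dot z),\qquad \dot E=\varepsilon\beta(n-p)p-b|\dot z|^2.\tag{3}$$

Angle brackets denote time averages. The *mean speed* is $\Omega=\langle p\rangle$, and the *vibration power* is $P=b\langle|\dot z|^2\rangle$. For a general motion these mean limits along any sequence of times $t_j\to\infty$ for which both averages converge.

System (1) is invariant under rotations of the plane, so it reduces to a five-dimensional system. A *stable mode* below is a periodic orbit of the reduced system whose four nontrivial multipliers lie inside the unit circle. Such a mode attracts an open set of initial states and persists under small changes of the parameters.

### 5. 2. Bounds valid for all motions

**Theorem 1.** *Every motion of (1) satisfies $0\le\Omega\le n$ and*

$$P\le\varepsilon\beta\,\Omega(n-\Omega)\le\varepsilon\beta n^2/4.\tag{4}$$

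*If $n\le n_2:=1+\varepsilon/(b\beta)$, then (2) has exactly one root $\nu_1\in(0,1]$, and every motion satisfies $\Omega\ge\nu_1$.*

*Proof.* Since $\varepsilon<1$, the energy is comparable to $|z|^2+|\dot z|^2+p^2$. For small $\delta>0$, so is $\tilde E=E+\delta\operatorname{Re}(\bar z(\dot z+\varepsilon\dot w))$. Equations (1) and (3) give $\dot{\tilde E}\le C_1-C_2\tilde E$ with $C_2>0$, so all motions are bounded.

Averaging the second equation in (3) gives $0\le P=\varepsilon\beta(n\Omega-\langle p^2\rangle)$. Since $\langle p^2\rangle\ge\Omega^2$, the first assertion follows.

Along a subsequence of $t_j$, the time averages define an invariant probability measure. The flow acts unitarily on its $L^2$ space. Let $\mu$ be the spectral measure of $w$, with $d/dt$ corresponding to $i\lambda$. Then

$$\int d\mu=1,\qquad\int\lambda\,d\mu=\Omega,\qquad\int\lambda^2d\mu=\langle p^2\rangle .$$

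By (1), $z$ is obtained from $w$ by the multiplier $\varepsilon\lambda^2/(1-\lambda^2+ib\lambda)$. The averaged equations (3) therefore read

$$\int(\lambda+M-n)\,d\mu=\int\lambda(\lambda+M-n)\,d\mu=0.\tag{5}$$

For $\lambda>0$ put $J(\lambda)=b^2\lambda^{-3}+\lambda^{-5}\max(1-\lambda^2,0)^2$. This function is $C^1$ and has a negative derivative. It is convex, because on $(0,1)$ its second term has second derivative $2\lambda^{-7}(15-12\lambda^2+\lambda^4)>0$. Also $\chi/M\ge J$, with equality on $(0,1]$. Hence $M'>0$ on $(0,1]$. As $1+M(1)=n_2$, the root $\nu_1$ exists and is unique.

Put $x=\lambda-\nu_1$, $d=M(\nu_1)$ and $g=d/M'(\nu_1)$. The tangent to $J$ at $\nu_1$ gives $1/M\ge(1-x/g)/d$ for $\lambda>0$. Thus

$$(g-x)M(\lambda)\le gd .$$

This also holds for $\lambda\le0$, where its left side is nonpositive. Since $\lambda-n=x-d$, we obtain

$$(g+d)x+(x-g)(\lambda+M-n)=x^2+gd-(g-x)M\ge0 .$$

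Integrating and using (5) gives $(g+d)(\Omega-\nu_1)\ge0$. ∎

### 5. 3. Generating equations and conditions of stability

#### 5. 3. 1. The limit of a light load

Split the displacement into forward and backward whirls:

$$z=A+B,\qquad A=\tfrac12(z-i\dot z),\qquad B=\tfrac12(z+i\dot z).$$

Where $AB\neq0$, the reduced system has the coordinates

$$a=|A|,\quad c=|B|,\quad \psi=\varphi-\arg A,\quad p,\quad \tau=\tfrac12(\arg A-\arg B).$$

Fix $\gamma$ and $\beta$, put $b=\varepsilon\beta/\gamma$, and let $\varepsilon\to0$. In the limit, $\dot A=iA$ and $\dot B=-iB$. Thus $L=a^2-c^2$ and $E=a^2+c^2$ are constant, and we may take $\tau=t$. The load obeys

$$\ddot\psi+\beta(\dot\psi+1-n)+f=0,\qquad f=a\sin\psi+c\sin(\psi+2t).\tag{6}$$

Let $\omega>1$ be rational. Write $\omega=1+2k/m$ with coprime positive integers $k,m$, and put $T=\pi m$. We seek a solution

$$\psi=(\omega-1)t+\theta+u(t),\qquad u(t+T)=u(t),\qquad\langle u\rangle=0 .$$

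By the implicit function theorem, for small $a,c,\beta$ and all $\theta$ the equation

$$\ddot u+\beta\dot u+f=\langle f\rangle\tag{7}$$

has a unique small solution of this kind. It is analytic in $(\theta,a,c,\beta)$, is $2\pi$-periodic in $\theta$, and vanishes for $a=c=0$. Define the *resonance torque* and the variance of the speed by

$$F=\langle f\rangle,\qquad V=\langle\dot u^2\rangle .$$

Then (6) holds exactly when $F=\beta(n-\omega)$.

A subscript $0$ will denote the value at $\beta=0$. We use three facts:

$$F=F_0+\beta F_1,\quad F_1=O(|a|+|c|);\qquad \int_0^{2\pi}F_0\,d\theta=0;\tag{8}$$

$$V_0=\frac{a^2}{2(\omega-1)^2}+\frac{c^2}{2(\omega+1)^2}+O\big((|a|+|c|)^3\big).\tag{9}$$

The first holds because $F$ vanishes at $a=c=0$. The second holds because, by (7),

$$F_0=-\partial_\theta\big\langle\tfrac12\dot\psi^2+a\cos\psi+c\cos(\psi+2t)\big\rangle .$$

The third follows by solving (7) to first order.

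#### 5. 3. 2. Passage to the full system

**Lemma 1.** *Let $a,c,\beta>0$ be smaller than a constant depending only on $\omega$. Suppose that*

$$F=\beta(n-\omega),\qquad L=\gamma(n-\omega),\qquad E+\gamma V=\omega L,\tag{10}$$

$$F_\theta>0,\qquad 1+\gamma\,dV/dE>0 .\tag{11}$$

*Here $dV/dE$ is taken at fixed $L$, along the solution $\theta(L,E)$ of the first equation in (10). Then for all small $\varepsilon>0$, system (1) with $b=\varepsilon\beta/\gamma$ has a stable mode within $O(\varepsilon)$ of this solution, and its mean speed is $\omega+O(\varepsilon)$.*

*Proof.* We first show that the solution of (6) is attracting. Its variational equation is

$$\ddot\zeta+\beta\dot\zeta+f_\psi\zeta=0 .$$

The monodromy matrix is close to $\begin{pmatrix}1&T\\0&1\end{pmatrix}$ and has determinant $e^{-\beta T}<1$. So it is enough to exclude a real multiplier $\rho\ge1$.

The eigenvector of such a multiplier is close to $(1,0)$, so the corresponding solution $\zeta$ is positive. Differentiating (7) shows that the positive periodic function $\eta=1+u_\theta$ satisfies $\ddot\eta+\beta\dot\eta+f_\psi\eta=F_\theta$. Put $\xi=\zeta/\eta$ and $y=e^{\beta t}\eta^2\dot\xi$. Then

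$$\dot y=-F_\theta e^{\beta t}\eta\,\xi<0,\qquad y(t+T)=\rho e^{\beta T}y(t).$$

Since $\rho e^{\beta T}>1$, these relations force $y<0$. Thus $\xi$ decreases, which contradicts $\xi(T)=\rho\xi(0)\ge\xi(0)$.

For small $\varepsilon$, use $x=(\psi,p)$, $I=(L,E)$ and $\tau$ as coordinates near the orbit. This is possible because $ac\ne0$. By (3), the map from $\tau=0$ to $\tau=T$, with $2\pi k$ subtracted from $\psi$, has the form

$$x\mapsto\Pi(x,I,\varepsilon),\qquad I\mapsto I+\varepsilon\beta\,G(x,I,\varepsilon),$$

with $\Pi$ and $G$ smooth. By the first step, $\Pi(\cdot,I,0)$ has an attracting fixed point $x(I)$. On the corresponding orbit,

$$\langle p\rangle=\omega,\qquad\langle p^2\rangle=\omega^2+V,\qquad\operatorname{Im}(\bar z\dot z)=L,\qquad\langle|\dot z|^2\rangle=E .$$

Therefore

$$\bar G(I):=G(x(I),I,0)=T\Big(n-\omega-\frac L\gamma,\ \ \omega(n-\omega)-V-\frac E\gamma\Big).$$

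This vanishes by (10). Its Jacobian is triangular, with diagonal entries $-T/\gamma$ and $-T(1+\gamma\,dV/dE)/\gamma$. Both are negative. The implicit function theorem, applied to $\Pi=x$, $G=0$, gives a fixed point for small $\varepsilon$.

Two of its multipliers tend to the eigenvalues of $\Pi_x$, which lie inside the unit circle. To find the other two, substitute $1+\varepsilon\beta\lambda$ into the characteristic equation and take the Schur complement. In the limit, $\lambda$ is an eigenvalue of

$$G_I+G_x(1-\Pi_x)^{-1}\Pi_I=\bar G_I .$$

So these two multipliers also lie inside the unit circle.

Finally, the return time and the increment of $\arg A$ are both $T+O(\varepsilon)$, while $\psi$ gains $2\pi k$. Hence $\Omega=\omega+O(\varepsilon)$. ∎

We call the resulting motions *elliptical modes*. Over one period, the rotor center stays within $O(\varepsilon)$ of an ellipse with semi-axes $a+c$ and $a-c$.

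### 5. 4. The resonance torque

#### 5. 4. 1. An arbitrary rational speed

**Lemma 2.** *For every rational $\omega>1$, the function $F_0(\theta,a,c)$ is not identically zero.*

*Proof.* Suppose that $F_0\equiv0$, and set $c=a$, $\beta=0$. Then (6) is the Euler–Lagrange equation of

$$S[\psi]=\int_0^T\big(\tfrac12\dot\psi^2+W\big)dt,\qquad W=2a\big(|\cos t|+\cos t\,\cos(\psi+t)\big)\ge0 .$$

For small $a$, it has a family of solutions $\psi(t;x)$, analytic in $(x,a)$, such that

$$\psi(0;x)=x,\quad\psi(t+T;x)=\psi(t;x)+2\pi k,\quad\psi(t;x+2\pi)=\psi(t;x)+2\pi,\quad\psi_x>0.\tag{12}$$

*Step 1: the members of such a family are minimizers.* They form a field of extremals covering the plane. By Weierstrass's sufficient condition, each minimizes $S$ among paths with the same ends. They also have equal action, since $dS/dx=[\dot\psi\psi_x]_0^T=0$. So each minimizes $S$ on the class $\Gamma$ of all paths with $\psi(T)=\psi(0)+2\pi k$.

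*Step 2: the family continues to all $a>0$.* Suppose it has been continued analytically to $a<a_*<\infty$, and fix $x$. Since $|\ddot\psi|\le2a$ and the mean speed is fixed, $\dot\psi(0;x)$ stays bounded as $a\to a_*$. Each of its limit values gives a minimizer on $\Gamma$ for $a=a_*$.

The second variation at this minimizer is nonnegative on $T$-periodic functions. If a nonzero solution $\eta$ of the variational equation vanished at both $0$ and $T$, then $|\eta|$ would minimize the second variation. Its periodic extension would then be $C^1$, whereas it has a corner at $0$. So the boundary value problem $\psi(0)=x$, $\psi(T)=x+2\pi k$ is nondegenerate at this solution.

The limit values of $\dot\psi(0;x)$ are therefore isolated. They also form a connected set, so there is only one. The implicit function theorem and compactness in $x$ modulo $2\pi$ now continue the family analytically past $a_*$.

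The identities in (12) persist by analyticity. At $a_*$, the function $\psi_x$ is a nonnegative solution of the variational equation with $\psi_x(0)=1$, so it is positive. It stays positive for nearby $a$.

*Step 3: a contradiction for large $a$.* Between consecutive zeros of $\cos t$, the function $W$ vanishes on the lines $\psi+t\equiv\pi$ or $\psi+t\equiv0\pmod{2\pi}$, according to the sign of $\cos t$. Build a path in $\Gamma$ from such lines, joining them linearly on intervals of length $a^{-1/3}$ around the zeros of $\cos t$. This gives $\min_\Gamma S=O(a^{1/3})$.

Now take the member with $x=0$ and consider $0\le t\le a^{-1/2}$. If $|\psi|\le1$ throughout this interval, then $W\ge a$ there, so $S\ge\sqrt a$. Otherwise the kinetic term gives $S\ge\frac12\sqrt a$. For large $a$ this member is not a minimizer, contrary to Step 1. ∎

#### 5. 4. 2. An odd speed

**Lemma 3.** *For $\omega=2k+1$, $k\ge1$,*

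$$F_0=\frac{a^{k+1}c^k}{256^k\,(k!)^4}\,\sin\theta+O\big((|a|+|c|)^{2k+2}\big).\tag{13}$$

*Proof.* *Step 1: reduction to a formal series.* Put

$$X=\tfrac a8e^{i(2kt+\theta)},\qquad Y=\tfrac c8e^{-i((2k+2)t+\theta)},\qquad U=iu .$$

The Taylor terms of $u$ and $f$ are polynomials in $X,Y,\bar X,\bar Y$. Up to degree $2k+1$, the only monomials independent of $t$ are $X^{k+1}Y^k$, its conjugate, and products of $|X|^2$ and $|Y|^2$. These products do not depend on $\theta$, so by (8) they do not occur in $F_0$. It is therefore enough to keep the terms free of $\bar X$ and $\bar Y$.

On these terms $d/dt=2iD$, where

$$D(X^jY^l)=\big(kj-(k+1)l\big)X^jY^l .$$

Equation (7) becomes

$$D^2U=Xe^U-Ye^{-U}\pmod{X^{k+1}Y^k},\qquad U(0,0)=0.\tag{14}$$

It determines $U$ recursively modulo $X^{k+1}Y^k$. Let $[\,\cdot\,]$ denote the coefficient of $X^{k+1}Y^k$, and put $R_k=[Xe^U-Ye^{-U}]$. The leading term of $F_0$ is

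$$8R_k\operatorname{Im}(X^{k+1}Y^k)=64^{-k}R_k\,a^{k+1}c^k\sin\theta .$$

The definition of $R_k$ also makes sense for $k=0$ and gives $R_0=1$. It remains to prove that $R_k=R_{k-1}/(4k^4)$.

*Step 2: splitting of $R_k$.* We have the identity

$$D\big(\tfrac12(DU)^2-Xe^U-Ye^{-U}\big)=DU\,\big(D^2U-Xe^U+Ye^{-U}\big)-kXe^U+(k+1)Ye^{-U}.$$

Apply $[\,\cdot\,]$. The left side gives zero. So does the first term on the right, by (14) and because $DU$ has no constant term. Hence

$$[Xe^U]=(k+1)R_k,\qquad[Ye^{-U}]=kR_k.\tag{15}$$

*Step 3: a bound on degrees.* Work modulo $Y^k$, and write

$$Z=e^{-U}=\sum_{l<k}Z_l(X)Y^l,\qquad H=\tfrac12(k+DU)^2-\tfrac12k^2-Xe^U-Ye^{-U}=\sum_{l<k}H_l(X)Y^l .$$

For $Y=0$, equation (14) has the solution $Z_0=(1-X/(2k^2))^2$, with $H_0=0$. Direct differentiation using (14) gives

$$DH=YZ,\qquad D(D-2k)Z=X+2HZ+3YZ^2 .$$

For $1\le l<k$, the number $(k+1)l$ is not divisible by $k$. So neither $D$ nor $D-2k$ annihilates a monomial $X^jY^l$. By induction on $l$, both $H_l$ and $Z_l$ are polynomials, with $\deg H_l\le2l$ and $\deg Z_l\le2l+2$.

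*Step 4: lowering $k$.* Put

$$X_1=\frac{X^2Y}{4k^4},\qquad Y_1=\frac{4k^4}X,\qquad\tilde Z=\frac{4k^4Z}{X^2}.$$

By Step 3, $\tilde Z$ is a polynomial in $X_1,Y_1$ with constant term 1. Moreover $DX_1=(k-1)X_1$ and $DY_1=-kY_1$.

Equation (14) gives $ZD^2Z-(DZ)^2=YZ^3-XZ$ modulo $Y^k$. In the new variables this is

$$\tilde ZD^2\tilde Z-(D\tilde Z)^2=X_1\tilde Z^3-Y_1\tilde Z\pmod{X_1^k}.$$

Thus $\log\tilde Z$ agrees modulo $X_1^k$ with the solution of (14) for $k-1$.

Finally, $YZ=X_1\tilde Z$ and $X_1^kY_1^{k-1}=X^{k+1}Y^k/(4k^4)$. Compare the coefficients of this monomial, using (15) for $k$ and for $k-1$. The result is $kR_k=kR_{k-1}/(4k^4)$. ∎

Equation (14) is a form of the third Painlevé equation, whose local expansions are classical [15]. The calculation above does not rely on that theory.

### 5. 5. Existence of stable elliptical modes

To solve (10), replace $a,c$ by the variables $r,h$ defined by

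$$a^2=\tfrac12r^2(\omega+1-r^2h),\qquad c^2=\tfrac12r^2(\omega-1-r^2h).$$

Then $L=r^2$ and $E=\omega r^2-r^4h$. The amplitudes $a,c$ are analytic in $(r,h)$ near $r=0$. By (9),

$$V_0=r^2v+r^3\tilde V(\theta,r,h),\qquad v=\frac{\omega+1}{4(\omega-1)^2}+\frac{\omega-1}{4(\omega+1)^2},\tag{16}$$

with $\tilde V$ analytic. The last two equations in (10) become

$$r^2=\gamma(n-\omega),\qquad(n-\omega)h-V/r^2=0.\tag{17}$$

The second inequality in (11) says exactly that $(n-\omega)h-V/r^2$ has a positive total derivative with respect to $h$.

If $h$ remains bounded as $\gamma\to0$ and $\varepsilon$ is small enough, the mode given by Lemma 1 satisfies

$$\begin{gathered}\Omega=\omega+O(\varepsilon),\qquad P=\varepsilon\beta\big(\omega(n-\omega)+O(\gamma)\big),\\ |A|^2=\tfrac12\gamma(n-\omega)(\omega+1)+O(\gamma^2),\qquad|B|^2=\tfrac12\gamma(n-\omega)(\omega-1)+O(\gamma^2).\end{gathered}\tag{18}$$

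The constant in $O(\varepsilon)$ may depend on $\gamma$ and $\beta$.

#### 5. 5. 1. Odd speeds

**Theorem 2.** *Let $k\ge1$, $\omega=2k+1$, $n>\omega$ and $0<\sigma_0<1$. Put*

$$K_k=\frac{(k+1)^{(k+1)/2}\,k^{k/2}}{256^k\,(k!)^4},\qquad\sigma=\frac{\beta}{K_k\,\gamma^{k+1/2}(n-\omega)^{k-1/2}}.$$

*There is $\gamma_0>0$ with the following property. If $0<\gamma<\gamma_0$ and $0<\sigma\le\sigma_0$, then for all sufficiently small $\varepsilon$, system (1) with $b=\varepsilon\beta/\gamma$ has a stable elliptical mode satisfying (18).*

*For fixed $\sigma>1$ and small $\gamma$, the generating equations (10) have no solution.*

*Proof.* We have $\beta(n-\omega)=\sigma K_kr^{2k+1}$. By (8), (13), (16) and (17), equations (10) become

$$\sin\theta=\sigma+O(r),\qquad(n-\omega)h=v+O(r),$$

with remainders analytic in $(\theta,r,h,\sigma)$.

At $r=0$, the solution $\theta=\arcsin\sigma$, $h=v/(n-\omega)$ is nondegenerate, uniformly for $0\le\sigma\le\sigma_0$. It therefore persists for small $r$. Since $\cos\theta$ is bounded below by a positive constant, $F_\theta>0$, and the solution $\theta$ of the first equation has a bounded derivative in $h$. Hence both inequalities (11) hold, and Lemma 1 applies.

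In any solution of (10), $E\le\omega r^2$. So $V=O(r^2)$ and $h$ is bounded. For $\sigma>1$ and small $r$, the equation $\sin\theta=\sigma+O(r)$ is then impossible. ∎

For the triple speed, $K_1=1/128$, and the condition $\sigma<1$ reads

$$n>3+2^{14}\,\frac{b^3}{\beta\varepsilon^3}.\tag{19}$$

#### 5. 5. 2. All rational speeds

**Theorem 3.** *There is a countable set $\mathcal N$ with the following property. Let $n>1$, $n\notin\mathcal N$, and let $Q$ be a finite set of rational numbers in $(1,n)$. Then there are positive bounds $\gamma_0$, $\beta_0(\gamma)$, $\varepsilon_0(\gamma,\beta)$ such that, for*

$$0<\gamma<\gamma_0,\qquad0<\beta<\beta_0(\gamma),\qquad0<\varepsilon<\varepsilon_0(\gamma,\beta),\qquad b=\varepsilon\beta/\gamma,$$

*system (1) has, for every $\omega\in Q$ simultaneously, a stable elliptical mode satisfying (18).*

*Proof.* It is enough to treat one $\omega$. We can then take the smallest bounds over $Q$, and the union of the exceptional sets over all rational $\omega$.

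*Step 1: a regular branch of zeros of $F_0$.* The variables $(r,h)$ cover an open set of amplitudes. So Lemma 2 gives

$$F_0=r^N\big(g(\theta,h)+O(r)\big),$$

where $g\not\equiv0$ is analytic in $\theta$ and polynomial in $h$. For all but finitely many $h_0$, the function $g(\cdot,h_0)$ is not identically zero. It has zero mean by (8), so it changes sign from minus to plus at some $\theta_0$.

By the Weierstrass preparation theorem, near $(\theta_0,0,h_0)$ the function $F_0/r^N$ is a nonvanishing factor times a monic real polynomial in $\theta$. The product of the distinct irreducible factors of this polynomial has a discriminant $r^{N'}(\Delta(h)+O(r))$ with $\Delta\not\equiv0$.

For every $h_1\ne h_0$ close to $h_0$, we have $\Delta(h_1)\ne0$. The distinct roots then do not collide, and have constant multiplicities, for small complex $r\ne0$ and complex $h$ near $h_1$. After a substitution $r=s^q$ they become single-valued. They are bounded, so they extend analytically to $s=0$.

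For real $s>0$ and real $h$, each root is either always real or never real. One of the real roots, $\theta_*(r,h)$, carries the change of sign from minus to plus. Near it, for $r>0$,

$$F_0=(\theta-\theta_*)^\ell\,\Phi,\qquad\ell\text{ odd},\qquad\Phi>0\text{ analytic}.\tag{20}$$

Moreover, $\partial_h\theta_*$ is bounded as $r\to0$, uniformly for $h$ near $h_1$.

Thus all but finitely many points $h_0$ have a punctured neighborhood of values $h_1$ that admit such a branch. The remaining values of $h_1$ form a countable set. We exclude those $n$ for which $h_1=v/(n-\omega)$ lies in this set.

*Step 2: the amplitude equation at $\beta=0$.* On the branch $\theta_*$, equation (17) reads

$$(n-\omega)h-v-r\tilde V(\theta_*(r,h),r,h)=0 .$$

The derivative of the left side in $h$ is $n-\omega+O(r)$. So for all small $\gamma$ there is a root $h=h_1+O(r)$ at which this derivative is positive.

*Step 3: small $\beta>0$.* Fix such a $\gamma$, small enough that $|F_1|<n-\omega$. By (8) and (20), the first equation in (10) is equivalent to

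$$\theta-\theta_*=\beta^{1/\ell}\Big(\frac{n-\omega-F_1}{\Phi}\Big)^{1/\ell}.$$

It has a solution that is analytic in $(\beta^{1/\ell},h)$ and equals $\theta_*$ at $\beta=0$. Along this solution,

$$F_\theta=\ell(\theta-\theta_*)^{\ell-1}\Phi+O(\beta).$$

The first term is positive and of exact order $\beta^{1-1/\ell}$. Hence $F_\theta>0$ for small $\beta>0$.

As $\beta\to0$, the function $V$ along this solution converges in $C^1$ with respect to $h$. So the root found in Step 2 persists, and the derivative there stays positive. Conditions (10) and (11) hold, and Lemma 1 completes the proof. ∎

#### 5. 5. 3. The range of jam speeds and the vibration power

**Corollary.** *Let $n>1$, $n\notin\mathcal N$ and $\delta>0$. There is a nonempty open set of parameters $(b,\beta,\varepsilon)$, with $b,\beta,\varepsilon,\chi<\delta$, on which:*

1. *every point of $[1,n]$ is within $\delta$ of the mean speed of a stable elliptical mode;*
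2. *no motion has a mean speed outside $[1-\delta,n]$;*
3. *every uniform mode has a speed within $\delta$ of $1$ or of $n$, and has $P<\varepsilon\beta(n-1+\delta)$;*
4. *if $n>2$, some stable elliptical mode has $P>\varepsilon\beta(n^2/4-\delta)$.*

*Proof.* Choose $Q$ sufficiently dense in $(1,n)$ and apply Theorem 3. Statements 1 and 4 follow from (18), the latter with $\omega$ close to $n/2$.

As $\varepsilon\to0$, we have $\chi=\varepsilon^2/\gamma\to0$. Every root of (2) lies in $(0,n)$ and satisfies $(n-\nu)(1-\nu^2)^2\le\chi n^5$. A uniform mode has $P=\varepsilon\beta\nu(n-\nu)$. This gives statement 3.

Finally, $n_2=1+\gamma/\beta^2>n$ for small $\beta$. The same inequality for the roots gives $\nu_1\to1$, so Theorem 1 yields statement 2. All these conclusions persist under small changes of the parameters. ∎

## 6. Discussion of the results on non-uniform jam modes

The new modes are explained by the balances (3). A load turning at the mean speed $\omega$ passes to the supports about $\omega$ units of energy per unit of angular momentum. A forward whirl at the natural frequency absorbs them in the ratio $1:1$, so by itself it can hold the load only near the speed 1.

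A backward whirl absorbs positive energy and negative angular momentum. Together, the two whirls can absorb any ratio $\omega>1$, with $a^2:c^2\approx(\omega+1):(\omega-1)$. This is a relation of Manley–Rowe type. Lemmas 2 and 3 show that the torque needed to lock the load exists whenever $\omega$ is rational.

As $\gamma\to0$, the ratio of the axes of the ellipse tends to $\omega-\sqrt{\omega^2-1}$. For $\omega=3$ it is about $0.17$. Thus a fully isotropic machine can vibrate stably along a narrow ellipse.

Two consequences follow for the exciter of [1]:

- The conditions $b,\chi\ll1$ do not make the diagram of uniform modes complete. At a fixed rotor speed $n>1$, $n\notin\mathcal N$, they do not even bound the number of coexisting stable modes.
- The resonance jam mode gives the largest mean drive torque $\varepsilon\beta(n-\Omega)$ when $n\le n_2$, but it need not give the largest vibration power. For $n=6$, the triple-speed mode of Theorem 2 has $P\approx9\varepsilon\beta$, which is the bound (4). The resonance jam mode has $P\approx5\varepsilon\beta$.

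The existence results are asymptotic. We give no numerical values for $\gamma_0,\beta_0,\varepsilon_0$ and no estimate of the regions of attraction, and we report no computational experiment. We do not know whether any rotor speed really has to be excluded in Theorem 3.

The required damping of the supports is very weak. To leading order, condition (19) means $b<\varepsilon c/128$, where $c$ is the backward amplitude. The example computed in [1], with $b=0.1$ and $\varepsilon=0.01$, is far from this range. Our results therefore do not conflict with that experiment.

## 7. Conclusions

1. Every motion has vibration power at most $\varepsilon\beta n^2/4$. For $n\le1+\varepsilon/(b\beta)$, its mean speed lies between the slowest uniform jam speed and the rotor speed.

2. Let $n>1$ lie outside a countable set, and let $\gamma$, $\beta$, $\varepsilon$ be chosen small in that order. Then the load can be stably stuck near any prescribed finite set of rational speeds in $(1,n)$. The corresponding elliptical modes coexist, and their speeds can fill $[1,n]$ as densely as desired.

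3. For the speed $2k+1$ and any $n>2k+1$, the threshold of existence of the constructed mode, for small $\gamma$ and then small $\varepsilon$, is asymptotically $\beta=K_k\gamma^{k+1/2}(n-2k-1)^{k-1/2}$.
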